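Claude

*Autonomous unpublished manuscript*

*"the distance to all the later codebooks, taken together, is a single continuous function . . ."*

# A Short Proof of the Convergence of Optimal Quantizers

## Abstract

Let distributions $F_n$ on $R^k$ converge weakly to $F$, with the squared distance to each fixed point uniformly integrable. A theorem of Abaya states that mean-square optimal $N$-level nearest neighbor quantizers for the $F_n$ have a convergent subsequence, that every such limit is optimal for $F$, and that the optimal distortions converge. How little is needed to prove this? It is shown that all three assertions follow from one chain of inequalities and an elementary selection of output levels. The proof uses no coupling, no uniform convergence and no bound on the levels, and it places no condition on the support of $F$.

## I. Introduction

A quantizer is usually designed for an estimate of the source distribution, because the distribution itself is unknown. The designer then needs to know that better estimates lead toward an optimal design. Abaya [1, Theorem 1] gave this assurance for mean-square distortion, assuming weak convergence and uniform integrability; see also Abaya and Wise [2]. His proof establishes weak convergence of the laws of the squared errors, transfers uniform integrability to those laws, and excludes divergent quantizers by a separate argument.

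Several other methods are available. Pollard [10] treated empirical distributions by confining the output levels to a compact set and applying a uniform law of large numbers. He later gave a proof based on the $L^2$ Wasserstein distance [11], which is the shortest route known to us; see also [6, 7, 8]. Under the hypotheses of [1], that route has three stages:

1. Couple the distributions so as to obtain convergence in $L^2$, using quantile functions on the line or the Skorohod representation in general.
2. Compare distortions uniformly over all quantizers by Minkowski's inequality.
3. Show that a minimizing sequence for $F$ has optimal limit points.

Cuesta and Matrán [4] also work through the Skorohod representation. Thorpe, Theil, Johansen and Cade [14] treat empirical distributions by $\Gamma$-convergence. They invoke a Fatou lemma for varying measures [5, 13], and they bound the levels by comparing $N$ levels with $N-1$. Both [14] and the version of Pollard's theorem in [8] assume that the support of $F$ has at least $N$ points.

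The premise of this paper is that the codebooks from the $m$-th onward can be pooled into one set. The distance to this set is continuous, and it lies below the error of every later quantizer. After truncation it is a fixed test function, to which weak convergence applies directly.

The ingredients have precedents. Taking infima over tails and applying monotone convergence is the usual proof of Fatou's lemma, and Feinberg, Kasyanov and Zadoianchuk [5] use it for weakly converging measures. The first inequality of Proposition 1 below is a special case of that lemma, which goes back to Serfozo [13]; its use in [14] is the closest earlier argument. We prove the inequality directly. Here the tail infimum is itself a distance function, so the semicontinuous regularization in [5] is unnecessary. The upper estimate is a standard truncation. Letting levels escape to infinity is also an established device [1, 7, 12]. Our contribution is the arrangement of these ideas into one estimate that yields the whole theorem.

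Section II fixes the notation and Section III states the problem. Section IV contains the complete proof. Section V gives two familiar consequences.

## II. Optimal Quantizers

We work in $R^k$ with the Euclidean norm; scalar quantizers are the case $k=1$. For a set $S$, write

$$d(x,S)=\inf_{y\in S}|x-y|,\qquad d(x,\emptyset)=\infty .$$

For any nonempty $S$, finite or not, the triangle inequality gives $|d(x,S)-d(x',S)|\le |x-x'|$. Thus $d(x,S)$ is continuous in $x$.

A quantizer is a map $Q$ from $R^k$ onto a finite set $C\subset R^k$, called its codebook. The points of $C$ are its output levels. As in [1], all quantizers, including limits, obey the nearest neighbor rule

$$|x-Q(x)|=d(x,C).$$

Ties may be broken in any way. They occur only on finitely many hyperplanes, off which $Q$ is locally constant. Hence the continuity points of $Q$ are dense.

The distortion of $Q$ and the optimal $N$-level distortion for a distribution $F$ are

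$$D(Q,F)=\int d(x,C)^2\,dF,\qquad D^*(F)=\inf_{1\le \#B\le N}\int d(x,B)^2\,dF. \tag{2.1}$$

A quantizer with at most $N$ levels is optimal for $F$ if $D(Q,F)=D^*(F)$. Adding levels never increases distortion, so the infimum over codebooks of exactly $N$ points has the same value.

## III. Statement of the Problem

**Definition.** We write $F_n\to F$ (weak convergence) if the distribution functions converge wherever $F$ is continuous.

By the Helly–Bray theorem [3, Ch. 1], this is equivalent to the usual modern definition:

$$\int g\,dF_n\to\int g\,dF\quad\text{for every bounded continuous } g. \tag{3.1}$$

**Definition.** Quantizers $Q_n$ converge to a quantizer $Q$ if $Q_n(x)\to Q(x)$ wherever $Q$ is continuous.

The uniform integrability hypothesis of [1] is

$$\lim_{a\to\infty}\ \sup_n\int_{|x|>a}|x-y|^2\,dF_n=0\quad\text{for each } y. \tag{3.2}$$

Fix $N$, assume $F_n\to F$ and (3.2), and let $Q_n$ be optimal for $F_n$. There are two questions.

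(Q1) Is $D^*(F)$ the limit of the numbers $D_n=D(Q_n,F_n)$?

(Q2) Must $\{Q_n\}$ have a subsequential limit, and is every such limit optimal for $F$?

The levels need not stay bounded. On the line, let $F_n$ put mass $n^{-3}$ at $n$ and the rest at $0$, for $n\ge2$. The hypotheses hold with $F$ concentrated at $0$, yet the optimal two-level codebook is $\{0,n\}$. A proof at full strength must therefore allow levels to be lost in the limit.

## IV. Development

The only theorems used in this section are (3.1), monotone convergence and Bolzano–Weierstrass. The codebook of $Q_n$ is denoted by $C_n$.

The first proposition is the main estimate. It does not require the quantizers to converge.

**Proposition 1.** Let $F_n\to F$, let (3.2) hold, and let $Q_n$ be optimal for $F_n$. Then $\limsup D_n<\infty$, and

$$\int\liminf_n d(x,C_n)^2\,dF\ \le\ \liminf_n D_n\ \le\ \limsup_n D_n\ \le\ D^*(F). \tag{4.1}$$

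**Proof.** Fix a codebook $B$ of at most $N$ points, and a point $y\in B$. For $m=1,2,\dots$, pool the later codebooks into $U_m=C_m\cup C_{m+1}\cup\cdots$, and put

$$f_m(x)=\min\{m,\,d(x,U_m)\}^2,\qquad g_m(x)=\min\{m,\,d(x,B)\}^2,$$

$$\varepsilon_m=\sup_n\int_{|x-y|>m}|x-y|^2\,dF_n .$$

The functions $f_m$ and $g_m$ are bounded and continuous. Since $|x-y|>m$ implies $|x|>m-|y|$, condition (3.2) gives $\varepsilon_m\to0$. For $n\ge m$,

$$\int f_m\,dF_n\ \le\ D_n\ \le\ \int d(x,B)^2\,dF_n\ \le\ \int g_m\,dF_n+\varepsilon_m . \tag{4.2}$$

The first inequality holds because $C_n\subset U_m$, and the second because $Q_n$ is optimal. The third holds because $d(x,B)^2$ equals $g_m(x)$ where $|x-y|\le m$, and is at most $|x-y|^2$ elsewhere. The right side is at most $m^2+\varepsilon_m$, so $\limsup D_n<\infty$.

Let $n\to\infty$ in (4.2). By (3.1) and the bound $g_m(x)\le d(x,B)^2$,

$$\int f_m\,dF\ \le\ \liminf_n D_n\ \le\ \limsup_n D_n\ \le\ \int d(x,B)^2\,dF+\varepsilon_m .$$

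Now let $m\to\infty$. Since $d(x,U_m)=\inf_{n\ge m}d(x,C_n)$, the functions $f_m$ increase to $\liminf_n d(x,C_n)^2$. Monotone convergence, followed by the infimum over $B$, gives (4.1).

QED

The second proposition selects a limiting codebook. No distributions are involved.

**Proposition 2.** For any sequence of quantizers with at most $N$ levels, there are a subsequence and a set $C$ of at most $N$ points, possibly empty, such that along the subsequence

$$d(x,C_n)\to d(x,C)\quad\text{for every } x. \tag{4.3}$$

If $C$ is nonempty, the subsequence converges to every quantizer $Q$ with codebook $C$.

**Proof.** List $C_n$ as $y_{1,n},\dots,y_{N,n}$, with repetitions if necessary. Choose a subsequence along which, for each $i$, either $y_{i,n}$ tends to a point $y_i$ or $|y_{i,n}|\to\infty$. In the latter case put $y_i=\infty$ and $|x-y_i|=\infty$. Let $C$ be the set of finite $y_i$. Then $|x-y_{i,n}|\to|x-y_i|$ for each $i$, and taking the minimum over $i$ gives (4.3).

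Let $Q$ be continuous at $x$, and let $y\in C$ be any level nearest to $x$. For each other level $w$, the function $|z-w|^2-|z-y|^2$ is affine in $z$, nonnegative at $x$ and positive at $y$. Hence $Q(x+t(y-x))=y$ for $0<t\le1$, and continuity gives $y=Q(x)$. So $Q(x)$ is the only nearest level.

Every index with $y_i\ne Q(x)$ therefore has $|x-y_i|>d(x,C)$, and so $|x-y_{i,n}|>d(x,C_n)$ for large $n$. Thus $Q_n(x)$ is eventually among those $y_{i,n}$ which tend to $Q(x)$.

QED

The two propositions together answer (Q1) and (Q2).

**Theorem 1** (Abaya [1]). Let $F_n\to F$ on $R^k$, let (3.2) hold, and let $Q_n$ be an optimal $N$-level quantizer for $F_n$. Then:

(a) $\{Q_n\}$ has a convergent subsequence;

(b) the limit of any convergent subsequence has at most $N$ levels and is optimal for $F$;

(c) $D(Q_n,F_n)\to D^*(F)<\infty$.

**Proof.** Start with an arbitrary subsequence, and refine it by Proposition 2. The hypotheses of Proposition 1 pass to subsequences, so along the refinement

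$$\int d(x,C)^2\,dF\ \le\ \liminf D_n\ \le\ \limsup D_n\ \le\ D^*(F), \tag{4.4}$$

and the third member is finite. The first member is then finite, so $C$ is nonempty. Proposition 2 now gives (a).

By (2.1), the first member of (4.4) is at least the last, so all four are equal. Thus $C$ is an optimal codebook, and $D_n\to D^*(F)$ along the refinement. Since the starting subsequence was arbitrary, (c) follows.

Finally, suppose that the starting subsequence converges to a quantizer $Q'$ with codebook $C'$. At each continuity point of $Q'$, taking limits along the refinement gives

$$d(x,C')=|x-Q'(x)|=\lim|x-Q_n(x)|=d(x,C).$$

These two continuous distance functions agree on a dense set, hence everywhere. Their zero sets $C'$ and $C$ coincide, which proves (b).

QED

## V. Applications

Optimality of $Q_n$ was used only in the middle inequality of (4.2). Suppose instead that $Q_n$ has at most $N$ levels and $D_n\le D^*(F_n)+\delta_n$, with $\delta_n\to0$. The extra term disappears when $n\to\infty$, so Theorem 1 still holds. In particular, let $F$ have a finite second moment, take $F_n=F$, and let $\{Q_n\}$ be a minimizing sequence. We recover the known fact that $F$ has an optimal quantizer, which the proof never assumed.

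As a second example, let $\hat F_n$ be the empirical distribution of the first $n$ of a sequence of independent samples from such an $F$. By the strong law of large numbers, the following hold together with probability 1: $\hat F_n(x)\to F(x)$ at every point with rational coordinates, and

$$\int_{|x|>a}|x|^2\,d\hat F_n\to\int_{|x|>a}|x|^2\,dF,\qquad a=1,2,\dots \tag{5.1}$$

The first statement gives weak convergence, by monotonicity. Given $\varepsilon>0$, choose $a$ so that the right side of (5.1) is below $\varepsilon$. The left side is then below $\varepsilon$ for all but finitely many $n$. Increasing $a$ removes the exceptions, because each $\hat F_n$ has bounded support. Since $|x-y|^2\le4|x|^2$ for $|x|\ge|y|$, condition (3.2) follows.

Theorem 1 therefore applies with probability 1 to optimal quantizers for the $\hat F_n$. If in addition $F$ has only one optimal codebook, fix a quantizer $Q$ with that codebook. Every subsequence of the designs then has a refinement converging to $Q$, so the whole sequence converges to $Q$.

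## VI. Conclusion

We have proved the convergence theorem of [1] under its original hypotheses, for scalar and vector quantizers. The estimate (4.2) places the optimal distortions between the integrals of two fixed bounded continuous functions, up to a small tail term. Its limit shows at once that some output level stays finite, that the surviving levels are optimal, and that the distortions converge. The coupling and uniform comparison of the Wasserstein method are not needed. Neither are the confinement of the levels in [10, 14] and the separate divergence estimate in [1].
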